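# Scanning and Filtering of Noisy Data Arrays: The Least Excess Loss over All Loss Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sequential filtering of a random field observed through a memoryless channel, when the order of observation may be chosen. Cohen, Weissman and Merhav bounded the excess loss of a poor order under Hamming and squared error loss. We ask how far such bounds can be improved if the loss function may be matched to the channel. The excess loss is measured in the worst case over finite, not necessarily stationary, fields, relative to the loss of symbol-by-symbol filtering of a uniform input.

For binary fields observed through a binary symmetric channel with crossover probability $\delta\in(0,1/2)$, or in white Gaussian noise, no nontrivial loss function removes the excess loss. At low SNR, its infimum over all loss functions is $\exp\{-\pi^2/(3(1-2\delta))\}$ and $\exp\{-\pi^2/(2\,\mathrm{SNR})\}$, respectively, up to polynomial factors. Small perturbations of the squared error attain both exponents.

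We also characterize the binary-input channels for which some loss function makes all scans exactly equivalent, that is, for which Duncan's theorem has a discrete-time counterpart. For an invertible $2\times2$ channel with positive entries, this happens if and only if the log-odds of its two rows have a ratio in $[1/2,2]$.

## 1 Introduction

Consider a decision maker who visits the sites of a noisy image one at a time, in an order of its choice. After each observation it estimates the clean value at the current site and pays a loss. The order determines what is known at each step, so it affects the cumulative loss even when every estimate is optimal. The total information gathered, on the other hand, is the same for all orders.

Merhav and Weissman [3] formulated the scanning problem for noise-free prediction, and Cohen, Merhav and Weissman [2] bounded the cost of a non-optimal scan in that setting. In [1], Cohen, Weissman and Merhav treated filtering. They bounded the excess loss for the Gaussian channel under squared error and for the binary symmetric channel (BSC) under Hamming loss. Both bounds show that the cumulative loss is close to an affine function of the mutual information.

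In two neighboring problems, such an approximation is exact. In noise-free prediction, the optimal logarithmic loss equals the entropy. In continuous-time filtering in white Gaussian noise, the optimal squared error is proportional to the mutual information, by Duncan's theorem [4]. In both, the order is immaterial. One may therefore suspect that the excess loss in [1] comes from the choice of loss function, and that the right choice would eliminate it.

Later work found the right loss function for several models. Atar and Weissman [6] treated the Poisson channel, and Jiao, Venkat and Weissman [7] treated Lévy channels. Gorle and Weissman [8] recently treated discrete memoryless channels by Poissonization. These relations rely on a continuous time or SNR parameter. For causal filtering with one channel use per symbol, the general relations we know of are inequalities: those of Guo, Shamai and Verdú [5] and of [1], their extension to feedback [9], and the bounds of [10]. Logarithmic loss was characterized in [11] through a data processing axiom, which is a different requirement from invariance under reordering.

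In this paper, we show that for both channels of [1] the excess loss has a positive lower bound that holds for every loss function, and we find its exact exponent for binary input at low SNR. The bound is very small. For binary input in Gaussian noise, the relative excess loss guaranteed by [1] is about $\mathrm{SNR}/2$. Changing the squared error by a factor $1+O(\mathrm{SNR})$, without changing the optimal filter, reduces it to $e^{-\pi^2/(2\,\mathrm{SNR})}$ up to a polynomial factor. No loss function has a better exponent. For some other channels the excess loss can be made exactly zero, and we find the thresholds at which this becomes possible.

Section 2 defines the problem and reduces it to a single-letter approximation problem. Section 3 treats exact invariance: Section 3.1 gives a criterion for binary input, Sections 3.2 and 3.3 treat discrete channels, and Section 3.4 treats Gaussian fields. Section 4 derives the two exponents, and Section 5 concludes.

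## 2 Problem Formulation

Let $A$ be a finite alphabet with $|A|\ge2$. Let $W$ be a memoryless channel with output densities $W_x$, $x\in A$, relative to a measure $\nu$. As in [1], the channel is assumed *invertible*: the $W_x$ are linearly independent. Logarithms are natural, and $\|\cdot\|$ is the supremum norm.

A *loss function* is a map $l:A\times D\to[0,\infty)$, where the reconstruction alphabet $D$ is arbitrary. Subtracting a function of $x$ affects all scans equally, so we assume $\inf_d l(x,d)=0$ for each $x$. The Bayes envelope of $l$ is
$$\phi_l(P)=\inf_{d}\sum_xP(x)l(x,d).$$
It is concave and continuous on the simplex, and it vanishes at point masses. We call any function with these properties an *envelope*. Every envelope comes from a loss function: take $D$ to be the set of its affine majorants.

For $X\sim P$ with channel output $Y$, let $T\phi(P)=E\phi(P_{X|Y})$. The operator $T$ is linear, maps envelopes to envelopes, and has norm at most one. Put
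$$f_l=T\phi_l,\qquad I=H-TH,$$
where $H$ is the entropy. Thus $f_l(P)$ is the least loss in estimating $X$ from $Y$, and $I(P)=I(X;Y)$. By invertibility, $I$ is strictly concave. Let $P_u$ be the uniform distribution and $C=I(P_u)$. We call $l$ *nontrivial* if $f_l\not\equiv0$, or equivalently $f_l(P_u)>0$.

Let $X_B$ be a random field on a finite set $B\subset\mathbb Z^2$, with noisy version $Y_B$. A scan $\Psi$ visits every site once, and may choose the site $\Psi_t$ according to the earlier observations. Let $L_\Psi$ be the least expected cumulative loss when each $X_{\Psi_t}$ is estimated from $Y_{\Psi_1},\dots,Y_{\Psi_t}$.

**Definition 1.** The *worst-case excess loss* of $l$ and the *least relative excess loss* of $W$ are
$$\Delta(l,W)=\sup_{B,\,X_B,\,\Psi^1,\Psi^2}\frac{|L_{\Psi^1}-L_{\Psi^2}|}{|B|},\qquad \kappa(W)=\inf_{l\text{ nontrivial}}\frac{\Delta(l,W)}{f_l(P_u)}.$$
A nontrivial loss function is *scan-invariant* if $\Delta(l,W)=0$.

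For binary fields, the denominator $f_l(P_u)$ is the symbol-by-symbol bound against which [1] compares its results.

Let $\pi_t$ be the conditional law of $X_{\Psi_t}$ given the first $t-1$ observations. Memorylessness and the chain rule give
$$L_\Psi=\sum_tEf_l(\pi_t),\qquad I(X_B;Y_B)=\sum_tEI(\pi_t).\tag{1}$$
Consequently,
$$\Delta(l,W)\le2\|f_l-I\|.\tag{2}$$
This is the argument of [1, Theorem 7]. The next proposition supplies a converse, which is proved in Appendix A.1.

**Proposition 1.** *Let $l$ be nontrivial, and scaled so that $f_l(P_u)=C$. Then*
$$\frac{\|f_l-I\|}{2\ln|A|}\le\frac{\Delta(l,W)}{f_l(P_u)}\le\frac{2\|f_l-I\|}{C}.$$
*The lower bound holds even if only data-independent scans are allowed.*

In particular, $l$ is scan-invariant if and only if $f_l=aI$ for some $a>0$. In that case $L_\Psi=aI(X_B;Y_B)$ for every field and every scan. Scan invariance is therefore equivalent to a discrete-time Duncan identity.

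## 3 Scan-Invariant Loss Functions

In this section we study when the equation $T\phi=I$ has a concave solution.

### 3.1 A Criterion for Binary Input

Let $A=\{0,1\}$, identify $P$ with $p=P(1)$, and assume that the channel is noisy:
$$\omega=\int\min\{W_0,W_1\}\,d\nu>0.$$
Since losses are nonnegative, every envelope satisfies
$$T\phi(p)=\int\inf_d\big[(1-p)W_0\,l(0,d)+pW_1\,l(1,d)\big]d\nu\ge\omega\,\phi(p).\tag{3}$$

We use Schervish's integral representation [12] in log-odds coordinates. Define
$$p_\theta=\frac1{1+e^{-\theta}},\qquad S(\theta)=\frac1{2\cosh(\theta/2)},\qquad k_\theta(p)=\min\{pe^{-\theta/2},(1-p)e^{\theta/2}\}.$$
Then $\|k_\theta\|=S(\theta)$ and $k_\theta(p_t)=S(t)e^{-|t-\theta|/2}$. An envelope equals $\int\min\{p(1-q),q(1-p)\}\,(-\phi'')(dq)$. Substituting $q=p_\theta$ shows that
$$\phi=\int k_\theta\,w(d\theta)$$
is a bijection between envelopes and nonnegative measures $w$ with $\int S\,dw<\infty$. We call $w$ the *weight* of $\phi$.

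For smooth $\phi$, the weight has density $-\phi''(p_\theta)S(\theta)^3$. Hence the entropy has weight $S$, and the squared error has weight $2S^3$. A loss function with weight $w$ and $D=(0,1)$ is
$$l(0,p_t)=\int_{\theta\le t}e^{\theta/2}w(d\theta),\qquad l(1,p_t)=\int_{\theta>t}e^{-\theta/2}w(d\theta).\tag{4}$$
The conditional mean is an optimal filter for this loss. For $w=2S^3$, formula (4) gives $l(x,d)=(x-d)^2$.

Let $m$ be the image of the measure $\sqrt{W_0W_1}\,d\nu$ under the map $\ln(W_0/W_1)$. Its Fourier transform $\hat m(\xi)=\int e^{i\xi u}m(du)$ is the Hellinger transform of the channel [13], evaluated on a vertical line. We will use the standard formula $\hat S(\xi)=\pi/\cosh\pi\xi$.

**Lemma 2.**

(a) *If $\phi$ has weight $w$, then $T\phi$ has weight $m*w$. In particular, $I$ has weight*
$$g(\theta)=(S-m*S)(\theta)=S(\theta)^3\int\frac{(W_1-W_0)^2}{(1-p_\theta)W_0+p_\theta W_1}\,d\nu.\tag{5}$$

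(b) *Let $G$ be a difference of two envelopes, and let $\mu$ be the difference of their weights. Then $\|G\|\le\int S\,d|\mu|$. Moreover, for every bounded $C^2$ function $h$ with $N(h)=\int|h/4-h''|/S\,d\theta<\infty$,*
$$\Big|\int h\,d\mu\Big|\le N(h)\,\|G\|.$$

*Proof.* We have
$$Tk_\theta(p)=\int\min\{pW_1e^{-\theta/2},(1-p)W_0e^{\theta/2}\}\,d\nu=\int k_{\theta+u}(p)\,m(du).$$
This proves (a); the last expression in (5) is $-I''(p_\theta)S^3$.

The first bound in (b) follows from $\|k_\theta\|=S(\theta)$. For the second, note that $h=e^{-|\cdot|/2}*(h/4-h'')$, since the difference of the two sides is a bounded solution of $v''=v/4$. Fubini's theorem then gives
$$\int h\,d\mu=\int(h/4-h'')(t)\,\frac{G(p_t)}{S(t)}\,dt.\qquad\square$$

Finding a scan-invariant loss is thus a deconvolution problem with a positivity constraint.

**Theorem 3.** *For an invertible binary-input channel with $\omega>0$, the following are equivalent.*

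(i) *$\kappa(W)=0$.*

(ii) *There is a scan-invariant loss function.*

(iii) *There is a nonnegative measure $w$ with $m*w=g$.*

(iv) *$\hat m$ has no real zero, and $(1/\hat m(\xi)-1)/\cosh\pi\xi$ is positive definite.*

*The envelope of a scan-invariant loss is unique up to a constant factor.*

*Proof.* Clearly (ii) implies (i). Assume (i). By Proposition 1, there are envelopes with $T\phi_n\to I$ uniformly. By (3), the $\phi_n$ are uniformly bounded, and a subsequence converges pointwise to a concave $\phi$ with $0\le\phi\le I/\omega$. This bound makes $\phi$ continuous at $0$ and $1$, so $\phi$ is an envelope. Bounded convergence gives $T\phi=I$, which is (ii).

Any solution in (iii) has finite mass, since $g$ is integrable and $m\neq0$. Hence (ii) and (iii) are equivalent, by Proposition 1 and Lemma 2(a). The equation in (iii) transforms to
$$\hat m\,\hat w=(1-\hat m)\,\frac{\pi}{\cosh\pi\xi}.\tag{6}$$
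This excludes zeros of $\hat m$ and determines $\hat w$. Bochner's theorem gives the equivalence with (iv). $\square$

**Example 1** (*Erasure channel and Z-channel*). Here $m$ is a single atom, so a multiple of a translate of $g$ solves (iii). Both channels have a scan-invariant loss. For the erasure channel it is the logarithmic loss.

The two channels of [1] behave differently. Write $[u]$ for the unit mass at $u$. For the BSC with $0<\delta<1/2$,
$$m=\beta\big([\lambda]+[-\lambda]\big),\qquad\beta=\sqrt{\delta(1-\delta)},\quad\lambda=\ln\frac{1-\delta}{\delta}.\tag{7}$$
For inputs $\pm\sigma_X$ in Gaussian noise of variance $\sigma_N^2$, put $\mathrm{SNR}=\sigma_X^2/\sigma_N^2$. Then
$$m=e^{-s/8}\,\mathcal N(0,s),\qquad s=4\,\mathrm{SNR}.\tag{8}$$

**Corollary 4.** *If $\kappa(W)=0$ for a channel on any finite alphabet, then every two-input subchannel with $\omega>0$ has a scan-invariant loss. In particular, $\kappa(W)>0$ for the BSC with $0<\delta<1/2$, and for the Gaussian channel with any finite input alphabet and any positive noise variance.*

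*Proof.* The proof that (i) implies (ii) used only envelopes with $T\phi_n\to I$ uniformly. Such envelopes can be restricted to an edge of the simplex. Under (7), $\hat m(\xi)=2\beta\cos\lambda\xi$ has zeros. Under (8), the function in (iv) is unbounded, so it is not positive definite. $\square$

### 3.2 Discrete Memoryless Channels

For a channel matrix with positive entries, complex zeros are obstructions as well. For binary input, let
$$M(z)=\int e^{zu}\,m(du)=\sum_yW_0(y)^{1/2+z}\,W_1(y)^{1/2-z}.$$

**Lemma 5.** *Suppose that a binary-input channel with finitely many outputs and positive entries has a scan-invariant loss. Then $M(z)\neq0$ for $|\mathrm{Re}\,z|<3/2$.*

*Proof.* By (5), $g(\theta)=O(e^{-3|\theta|/2})$. Let $w\ge0$ solve $m*w=g$. For real $x$ with $|x|<3/2$, Tonelli's theorem gives $M(x)\int e^{x\theta}dw=\int e^{x\theta}g\,d\theta<\infty$. Hence $\tilde w(z)=\int e^{z\theta}dw$ is analytic in the strip. By (6) and analytic continuation,
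$$\cos(\pi z)\,M(z)\,\tilde w(z)=\pi\,(1-M(z))$$
throughout the strip. This is impossible at a zero of $M$. $\square$

**Theorem 6.** *Let $W$ be an invertible channel with finite input and output alphabets and positive entries.*

(a) *If $W_x(y)>1/2$ and $W_{x'}(y')>1/2$ for some inputs $x,x'$ and outputs $y\ne y'$, then $\kappa(W)>0$.*

(b) *If the output of $W$ is independently erased with probability $\alpha<1$, and $\alpha$ is close enough to $1$, then the resulting channel has a scan-invariant loss.*

Part (a) covers every such channel that delivers each symbol correctly more than half of the time. Part (b) shows that a fixed amount of random thinning gives an exact identity, without passing to a Poisson limit.

*Proof.* (a) Suppose that $\kappa(W)=0$. Restrict the channel to the inputs $x,x'$, relabeled $0,1$. By Corollary 4 and Lemma 5, $M$ has an analytic logarithm in the strip $|\mathrm{Re}\,z|<3/2$.

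Put $u_j=\ln(W_0(j)/W_1(j))$, so that $u_y>0>u_{y'}$. We have
$$M(\tfrac12+it)=\sum_jW_0(j)e^{itu_j},\qquad M(-\tfrac12+it)=\sum_jW_1(j)e^{itu_j}.$$
In each sum, one term is larger in modulus than all the others together. Thus $|M(\frac12+it)|$ is bounded away from zero, and
$$\arg M(\tfrac12+it)-\arg M(-\tfrac12+it)=(u_y-u_{y'})\,t+O(1).\tag{9}$$

For a large constant $K$, the function $K-\ln|M|$ is positive and harmonic in the strip. It is bounded on the line $\mathrm{Re}\,z=1/2$. By Harnack's inequality, applied to vertical translates of one rectangle, it is bounded on $|\mathrm{Re}\,z|\le1$. Its gradient is therefore bounded on $|\mathrm{Re}\,z|\le1/2$. By the Cauchy–Riemann equations, so is the gradient of $\arg M$. This contradicts (9).

(b) Put $r=(1-\alpha)/\alpha$. The new channel has operator $\alpha(1+rT)$ and mutual information $(1-\alpha)I$. Suppose that
$$r<1\quad\text{and}\quad I-r\,TI\ \text{ is concave}.\tag{10}$$
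Then $\phi=\sum_{j\ge0}(rT)^{2j}(I-rTI)$ is a uniformly convergent sum of envelopes, and $(1+rT)\phi=I$. So $\phi$ is the envelope of a scan-invariant loss.

Since the entries are positive, $I$ and $TI$ are smooth on the closed simplex. By invertibility, the Hessian of $I$ is uniformly negative definite. Hence (10) holds for all small $r$. $\square$

### 3.3 Exact Thresholds for Binary Input

For two basic families, the necessary condition of Lemma 5 is also sufficient.

**Theorem 7.**

(a) *Let $W$ be a $2\times2$ channel with positive entries and distinct log-odds $\lambda_x=\ln(W_x(1)/W_x(0))$. A scan-invariant loss exists if and only if*
$$|\lambda_0+\lambda_1|\ge3\,|\lambda_0-\lambda_1|,$$
*that is, if and only if $1/2\le\lambda_0/\lambda_1\le2$.*

(b) *Let a BSC with $0<\delta<1/2$ be followed by erasures of probability $\alpha\in[0,1)$. A scan-invariant loss exists if and only if*
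$$\alpha\ge\frac{1-3\delta(1-\delta)}{1-2\delta(1-\delta)}.$$

For example, if $W_0(1)=0.1<W_1(1)<1$, the condition in (a) is $W_1(1)\le0.25$. For $\delta=1/4$, the condition in (b) is $\alpha\ge0.7$.

*Proof.* For a $2\times2$ channel, write $m=m_0[u_0]+m_1[u_1]$, indexed by the outputs. Under the prior $p_\theta$, output $y$ has probability $m_yS(\theta)/S(\theta-u_y)$. Hence (5) becomes
$$g(\theta)=\frac{(W_1(1)-W_0(1))^2}{m_0m_1}\,S(\theta)\,S(\theta-u_0)\,S(\theta-u_1).\tag{11}$$
Since $(\ln S)'=-\frac12\tanh(\theta/2)$, the function $g$ is log-concave and $|(\ln g)'|\le3/2$.

(a) Relabel the outputs so that $r=m_1/m_0\le1$, and put $d=u_1-u_0$. Then $r=e^{-|\lambda_0+\lambda_1|/2}$ and $|d|=|\lambda_0-\lambda_1|$. The stated condition reads $re^{3|d|/2}\le1$.

The function $M(z)=m_0e^{zu_0}(1+re^{zd})$ has zeros with real part $\ln(1/r)/d$. By Lemma 5, the condition is necessary. Conversely, if it holds, then $r<1$ and
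$$w(\theta)=\frac1{m_0}\sum_{k\ge0}(-r)^k\,g(\theta+u_0-kd)$$
solves $m*w=g$. The terms alternate in sign and do not increase in modulus, so $w\ge0$.

(b) Let $m$ and $g$ refer to the BSC, and put
$$\Gamma=2\beta\cosh(3\lambda/2)=\frac{1-3\beta^2}{\beta^2}>1.$$
The stated condition reads $\alpha\ge(1-\alpha)\Gamma$.

With erasures, $M(z)=\alpha+2(1-\alpha)\beta\cosh\lambda z$. In the strip $|\mathrm{Re}\,z|<3/2$, the function $2\beta\cosh\lambda z$ takes every value in $(-\Gamma,0]$. By Lemma 5, the condition is necessary.

Conversely, log-concavity gives $g(\theta\pm\lambda)\le g(\theta)e^{\pm\lambda(\ln g)'(\theta)}$, and hence $m*g\le\Gamma g$. For $r=(1-\alpha)/\alpha\le1/\Gamma$, the weight $g-r\,m*g$ is nonnegative. Thus (10) holds. $\square$

**Remark 1.** The authors of [1] note that they know of no case in which their entropy bound [1, Theorem 2] is tight. The scan-invariant losses of Theorem 7(b) give such cases. Here $H(Y|X=x)=h_0$ does not depend on $x$. With $f_l=I$, their function $\zeta(d)$ equals $h_0+\min\{d,C\}$, which is concave, while $L_\Psi=H(Y_B)-|B|h_0$. Their bound is then an equality for every field and every scan.

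### 3.4 Gaussian Random Fields

By Corollary 4, the Gaussian channel has no discrete-time Duncan identity valid for all inputs. It does have one for Gaussian inputs, which is the setting of [1, Theorem 3]. In this subsection only, $A=D=\mathbb R$.

**Proposition 8.** *Let $X_B$ be a Gaussian field, observed in independent white Gaussian noise of variance $\sigma_N^2$. Under the loss*
$$l(x,d)=\sum_{k\ge1}\frac{1}{k\,(2k-1)!!}\Big(\frac{x-d}{\sigma_N}\Big)^{2k},$$
*every scan satisfies $L_\Psi=2I(X_B;Y_B)$.*

*Proof.* Given the past observations, the site $\Psi_t$ is fixed and $X_{\Psi_t}$ is Gaussian, say with variance $\sigma_N^2v$. After the next observation its variance is $\sigma_N^2v/(1+v)$. The loss is even and convex in $x-d$, so the conditional mean is optimal. Its expected loss is
$$\sum_{k\ge1}\frac1k\Big(\frac v{1+v}\Big)^k=\ln(1+v),$$
which is twice the information gained at this step. Take expectations and sum over $t$. $\square$

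## 4 Bounds on the Least Excess Loss

We now determine the size of $\kappa(W)$ at low SNR for the two binary-input channels of [1]. In this section, $c$, $K$ and the constants in $O(\cdot)$ are positive and absolute, and may change from line to line. Inputs are labeled $0$ and $1$.

### 4.1 Binary Input and BSC

**Theorem 9.** *For the BSC, and all sufficiently small $\lambda=\ln\frac{1-\delta}{\delta}>0$,*
$$c\,\lambda^{4/3}\,e^{-2\pi^2/(3\lambda)}\le\kappa(W)\le K\,\lambda^{-16/3}\,e^{-2\pi^2/(3\lambda)}.$$
*The upper bound is achieved by a loss with $l(x,d)=(1+O(\lambda))(x-d)^2$, uniformly in $x$ and $d$, for which the conditional mean is optimal.*

Since $1/\lambda=1/(2(1-2\delta))+O(1-2\delta)$, this is the exponent stated in the abstract. The channel annihilates the frequency $\pi/(2\lambda)$, so an exact solution of $m*w=g$ carries a small oscillation at that frequency. Far enough in the tail, the oscillation makes $w$ negative. Both bounds measure the cost of this conflict with concavity.

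*Proof.* Let $\lambda\le1$, $\xi_0=\pi/(2\lambda)$ and $\eta=e^{-\pi\xi_0}$. The exponential factor in the theorem is $\eta^{4/3}$. By (11), $g=4\sinh^2(\lambda/2)\,S(\theta)S(\theta-\lambda)S(\theta+\lambda)$. Hence, uniformly in $\theta$,
$$g=\lambda^2S^3\,(1+O(\lambda)),\qquad|g''|\le K\lambda^2S^3.\tag{12}$$
By (5) and (7),
$$\hat g(j\xi_0)=\frac{\pi}{\cosh(\pi j\xi_0)}\quad\text{for odd }j.\tag{13}$$

*Lower bound.* Let $l$ have weight $w$ and satisfy $f_l(1/2)=C$. Put $\varepsilon=\|f_l-I\|$ and $\mu=m*w$. For $R\ge4$, choose smooth functions $\tau,\tau_1$ with values in $[0,1]$, whose first two derivatives are bounded independently of $R$, such that:

- $\tau=1$ for $|\theta|\le R$, and $\tau=0$ for $|\theta|\ge R+1$;
- $\tau_1=1$ for $R-2\le|\theta|\le R+3$, and $\tau_1=0$ outside $R-3\le|\theta|\le R+4$.

Let $h(\theta)=\tau(\theta)\cos\xi_0\theta$. Then $N(h)\le K\lambda^{-2}e^{R/2}$ and $N(\tau_1)\le Ke^{R/2}$. By Lemma 2(b), (12) and (13),
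$$\int h\,d\mu\ge\eta-K\lambda^2e^{-3R/2}-K\varepsilon\lambda^{-2}e^{R/2}.\tag{14}$$

On the other hand, since $\lambda\xi_0=\pi/2$,
$$\int h\,d\mu=\beta\int\big[\tau(\theta-\lambda)-\tau(\theta+\lambda)\big]\sin(\xi_0\theta)\,w(d\theta).$$
The integrand has modulus at most one and vanishes outside $E=\{R-1\le|\theta|\le R+2\}$. Using $w\ge0$ and then Lemma 2(b),
$$\int h\,d\mu\le\beta\,w(E)\le\mu(E+\lambda)\le\int\tau_1\,d\mu\le K\lambda^2e^{-3R/2}+K\varepsilon e^{R/2}.\tag{15}$$

Combining (14) and (15), there is an absolute constant $K_1$ such that
$$\eta\le K_1\big(\lambda^2e^{-3R/2}+\varepsilon\lambda^{-2}e^{R/2}\big).$$
Choose $R$ so that $K_1\lambda^2e^{-3R/2}=\eta/2$. For small $\lambda$ this gives $R\ge4$, and we obtain $\varepsilon\ge c\lambda^{4/3}\eta^{4/3}$. Proposition 1 completes the lower bound.

*Upper bound.* The function
$$v(\theta)=\frac1\beta\sum_{k\ge0}(-1)^ka_k,\qquad a_k=g(\theta+(2k+1)\lambda),$$
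satisfies $m*v=g$, by telescoping. Write
$$\beta v(\theta)=\frac{a_0}2+\frac12\sum_{j\ge0}(a_{2j}-2a_{2j+1}+a_{2j+2}).$$
The second term has modulus at most $\lambda\int_\theta^\infty|g''|$. By (12) and $2\beta=1+O(\lambda^2)$,
$$v(\theta)=\lambda^2S(\theta)^3\,(1+O(\lambda))\quad\text{for }\theta\ge0.\tag{16}$$

Since $g$ is even, Poisson summation and (13) give
$$\beta\,|v(\theta)-v(-\theta)|=\Big|\sum_{k\in\mathbb Z}(-1)^kg(\theta+(2k+1)\lambda)\Big|\le\frac1{2\lambda}\sum_{j\text{ odd}}|\hat g(j\xi_0)|\le\frac{K\eta}\lambda.$$
Now define $R$ by $e^{-3R/2}=\eta\lambda^{-4}$. On $[-R,R]$ we have $\eta/\lambda\le K\lambda^3S^3$, so the estimate in (16) holds on this whole interval.

Let $w=v$ on $[-R,R]$, and $w=\lambda^2S^3$ elsewhere. Then $w=\lambda^2S^3(1+O(\lambda))$ everywhere, so $w$ is a weight for small $\lambda$. Let $l$ be the loss (4). We have $m*w=g$ for $|\theta|\le R-\lambda$, and both sides are $O(\lambda^2S^3)$ elsewhere. By Lemma 2(b),
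$$\|f_l-I\|\le K\lambda^2\int_{|\theta|>R-1}S^4\,d\theta\le K\lambda^2e^{-2R}.$$
Also $f_l(1/2)\ge c\lambda^2$. By (2), $\Delta(l,W)/f_l(1/2)\le Ke^{-2R}=K\lambda^{-16/3}\eta^{4/3}$. Multiplying $l$ by $2/\lambda^2$ gives the stated form. $\square$

### 4.2 Binary Input and Gaussian Channel

**Theorem 10.** *For binary input in white Gaussian noise, and all sufficiently small $\mathrm{SNR}>0$,*
$$c\,\mathrm{SNR}^{2}\,e^{-\pi^2/(2\,\mathrm{SNR})}\le\kappa(W)\le K\,\mathrm{SNR}^{-11}\,e^{-\pi^2/(2\,\mathrm{SNR})}.$$
*The upper bound is achieved by a loss with $l(x,d)=(1+O(\mathrm{SNR}))(x-d)^2$, uniformly in $x$ and $d$, for which the conditional mean is optimal.*

Here $\hat m$ has no zeros. The obstruction is that $\hat m$ decays faster than $\hat S$, and the two cross near the frequency $2\pi/s$.

*Proof.* Let $s=4\,\mathrm{SNR}\le1/2$. The exponential factor in the theorem is $e^{-2\pi^2/s}$.

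*Lower bound.* Let $l$ have weight $w$ and satisfy $f_l(1/2)=C$, and put $\varepsilon=\|f_l-I\|$. The function $f_l-I=T(\phi_l+H)-H$ has signed weight $m*v-S$, where $v=w+S\ge0$. We have $T(\phi_l+H)(1/2)=\ln2$ and $\omega\ge1/2$, so (3) gives
$$\int e^{-|\theta|/2}\,v(d\theta)\le4\ln2.\tag{17}$$

For $\xi\ge1$, let $h(\theta)=e^{i\xi\theta-\theta^2/2}$. Then $N(h)\le K\xi^2$. A Gaussian integral gives
$$|(m*h)(\theta)|\le\exp\Big\{-\frac{s\xi^2+\theta^2}{2(1+s)}\Big\}.$$
Since $m$ is symmetric, this and (17) imply
$$\Big|\int h\,d(m*v)\Big|\le Ke^{-s\xi^2/(2(1+s))}.$$
If $Z$ is standard normal, we also have
$$\int hS\,d\theta=E\hat S(\xi+Z)\ge\Pr(-1\le Z\le0)\,\pi e^{-\pi\xi}\ge e^{-\pi\xi}.$$
By Lemma 2(b), there is an absolute constant $K_1$ such that
$$e^{-\pi\xi}\le K_1\big(e^{-s\xi^2/(2(1+s))}+\varepsilon\xi^2\big).$$

Fix $b>0$ with $K_1e^{-\pi b}\le1/2$, and take $\xi=2\pi(1+s)/s+b$. Then $s\xi^2/(2(1+s))\ge\pi\xi+\pi b$. It follows that
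$$\varepsilon\ge c\,\xi^{-2}e^{-\pi\xi}\ge c\,s^2e^{-2\pi^2/s},$$
and Proposition 1 applies.

*Upper bound.* We deconvolve with a frequency cutoff, as is customary in density estimation [16]. The cutoff is chosen to be entire, which will let us preserve positivity. Let $\varphi$ be the standard normal density, and put
$$\Omega=\frac{2\pi}s-3\ln\frac1s,\qquad\chi(\xi)=\int_{-\Omega}^{\Omega}\varphi(\xi-t)\,dt,\qquad q(\xi)=\frac{\xi^2+1/4}2.$$
By (8), $\hat m=e^{-sq}$. Define a real, even function $w$ by
$$\hat w=\chi\,\hat S\,(e^{sq}-1).$$
Appendix A.2 shows that, uniformly on the real line,
$$w=sS^3\,(1+O(s)).\tag{18}$$
Thus $w$ is a weight for small $s$. Let $l$ be the loss (4).

We have $\hat m\hat w=\chi\hat g$ and $0\le\hat g\le2\pi e^{-\pi|\xi|}$. Fourier inversion gives
$$\|m*w-g\|\le\int(1-\chi(\xi))\,e^{-\pi|\xi|}\,d\xi=\int_{|t|>\Omega}Ee^{-\pi|t+Z|}\,dt\le Ke^{-\pi\Omega}.$$
By Lemma 2(b), $\|f_l-I\|\le Ks^{-3\pi}e^{-2\pi^2/s}$. By (18) and (3), $f_l(1/2)\ge cs$. The bound follows from (2), since $3\pi+1<11$. Multiplying $l$ by $2/s$ gives the stated form. $\square$

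**Remark 2.** The perturbation of the squared error is necessary. For the squared error itself, with $V=p(1-p)$, the low-SNR expansions [5] are $f_l(p)=V-sV^2+o(s)$ and $2I(p)/s=V-sV^2/2+o(s)$. Comparing $p=1/4$ with $p=1/2$ in Proposition 1 gives $\Delta(l,W)/f_l(1/2)\ge cs^2$.

**Remark 3.** The lower bounds of Theorems 9 and 10 persist if the fields must have uniform marginals, as in [1, Example 1]. Take the fields and scans of Appendix A.1 for the envelope $(\phi_l(p)+\phi_l(1-p))/2$, and add a single independent fair bit $b$ to all sites, modulo 2. By the symmetry of the channel, a filter that knows $b$ incurs exactly the symmetrized loss. Withholding $b$ increases $\sum_tEI(\pi_t)$ by $I(b;Y_B)\le\ln2$. Since $I$ is strongly concave, the total mean square change in the $\pi_t$ is bounded. The cumulative loss therefore changes by $o(|B|)$.

## 5 Conclusion

We examined how far the excess loss bounds of [1] can be improved by the choice of loss function. For binary fields on the BSC and the Gaussian channel, they can be made exponentially small at low SNR, with the exponents of Theorems 9 and 10, and no smaller. For other channels they can be made zero. Theorem 3 identifies all such noisy binary-input channels, and Theorem 7 gives explicit thresholds for two families.

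We have not determined the polynomial factors in Theorems 9 and 10, the behavior of $\kappa(W)$ at high SNR, or a complete criterion for larger input alphabets. Our lower bounds use fields built from random codes. It would be interesting to know whether the same exponents hold for Markov random fields with a fixed neighborhood.

## A Appendixes

### A.1 Proof of Proposition 1

The upper bound is (2). The lower bound combines random coding with side information at the decoder [14] and the fact that the output of a good code looks nearly independent [15]. We prove what is needed.

Fix a distribution $P$ and $\eta>0$. Let $U^k$ be i.i.d. with law $P$, and let $n=\lceil k(H(P)+\eta)/C\rceil$. Draw a codebook $\mathcal C$ that assigns to each $u\in A^k$ an independent uniform word $c(u)\in A^n$. For a fixed codebook, the field is $(U^k,c(U^k))$, placed on any $k+n$ sites. Denote its noisy version by $(V^k,Z^n)$.

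The scan $\Psi^1$ reads $V^k$ and then $Z^n$. The scan $\Psi^2$ reads $Z^n$ and then $V^k$. Below, each $\pi_t$ is conditioned on $\mathcal C$, and expectations include the average over $\mathcal C$.

Let $G$ be what a scan has observed before it reaches the codeword. Then $H(U^k|G)=kR$, where $R=H(P)-I(P)$ for $\Psi^1$ and $R=H(P)$ for $\Psi^2$. Put $n_1=\lceil k(R+\eta)/C\rceil\le n$.

*Step 1: $U^k$ can be decoded from $(G,Z^{n_1},\mathcal C)$ with error probability $o(1)$.* The list
$$\{u:\Pr(U^k=u\mid G)\ge e^{-k(R+\eta/3)}\}$$
has at most $e^{k(R+\eta/3)}$ members. By the law of large numbers, it contains $U^k$ with probability tending to one.

Let $\bar W$ be the output density for a uniform input. Accept a member $u$ of the list if
$$\prod_{t\le n_1}\frac{W_{c_t(u)}(Z_t)}{\bar W(Z_t)}>e^{k(R+2\eta/3)}.$$
The true word is accepted with probability tending to one, again by the law of large numbers. Any other codeword is uniform and independent of the observations, so by Markov's inequality it is accepted with probability at most $e^{-k(R+2\eta/3)}$. A union bound completes this step.

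*Step 2: the sites visited after $Z_{n_1}$ contribute a loss of $o(k)$.* At each such site, $E[1-\max_x\pi_t(x)]$ is at most the decoding error probability. The function $f_l$ is continuous and vanishes at point masses. Hence $Ef_l(\pi_t)\to0$, uniformly over these sites.

*Step 3: the first $n_1$ code sites contribute a loss of about $kR$.* Sums in this step run over these sites. By Fano's inequality,
$$\sum_tEI(\pi_t)=I(U^k;Z^{n_1}\mid G,\mathcal C)=kR-o(k).$$
Each code symbol is uniform after averaging over $\mathcal C$, so $E\pi_t=P_u$.

Let $J(\pi)\ge0$ be the gap between a supporting hyperplane of $I$ at $P_u$ and $I(\pi)$. Then
$$\sum_tEJ(\pi_t)=n_1C-kR+o(k)=k\eta+o(k).$$
By strict concavity, $J$ vanishes only at $P_u$. By compactness and $f_l(P_u)=C$, for every $\gamma>0$ there is a $K_\gamma$ with $|f_l-C|\le\gamma+K_\gamma J$. Therefore
$$\Big|\sum_tEf_l(\pi_t)-kR\Big|\le\gamma n_1+(1+K_\gamma)\,k\eta+o(k).$$

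Now let $k\to\infty$, then $\eta\to0$, and then $\gamma\to0$. The first $k$ sites of $\Psi^1$ contribute exactly $kf_l(P)$. Hence
$$\frac{EL_{\Psi^1}}k\to f_l(P)+H(P)-I(P),\qquad\frac{EL_{\Psi^2}}k\to H(P),\qquad\frac{k+n}k\to\frac{C+H(P)}C.$$
For some codebook, $|L_{\Psi^1}-L_{\Psi^2}|$ is at least the modulus of the average difference. Thus
$$\Delta(l,W)\ge\frac{C}{C+H(P)}\,|f_l(P)-I(P)|.$$
Use $C+H(P)\le2\ln|A|$ and maximize over $P$. $\square$

### A.2 Proof of (18)

Direct differentiation gives $S/4-S''=2S^3$, so $S^3$ has Fourier transform $q\hat S$. The transform of $w/s-S^3$ is therefore
$$r(\xi)=q\hat S\,\Big[(\chi-1)+\chi\Big(\frac{e^{sq}-1}{sq}-1\Big)\Big].$$
The bracket is entire, and $q$ cancels the poles of $\hat S$ at $\pm i/2$. In the strip $|\mathrm{Im}\,\xi|\le2$, the only possible poles of $r$ are thus simple ones at $\pm3i/2$.

Since $|\varphi(x+iy)|=e^{y^2/2}\varphi(x)$, in this strip we have
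$$|\chi(x+iy)|\le e^2\chi(x),\qquad|1-\chi(x+iy)|\le e^2(1-\chi(x)).$$
We also have $|q(x+iy)|\le x^2/2+3$, and $|(e^z-1)/z-1|\le|z|e^{|z|}$ for all $z$. These bounds show that the residues at $\pm3i/2$ are $O(s)$, and that $r\to0$ uniformly in the strip as $|x|\to\infty$. They also give
$$|r(x\pm2i)|\le K(1+x^2)e^{-\pi|x|}(1-\chi(x))+Ks\,(1+x^2)^2e^{-\pi|x|+sx^2/2}\chi(x).$$

The first term has integral $O(e^{-\Omega})=O(s)$. For the second, we claim that
$$\int_0^\infty(1+x^2)^2\,e^{-\pi x+sx^2/2}\,\chi(x)\,dx=O(1).\tag{19}$$
For $0\le x\le\Omega$, the exponent satisfies
$$-\frac s2\,x\Big(\frac{2\pi}s-x\Big)\le-\frac\pi2\min\Big\{x,\frac{2\pi}s-x\Big\}.$$
This range therefore contributes $O(1)+O(s^{-4+3\pi/2})=O(1)$.

For $x=\Omega+t$ with $t\ge0$, and $s$ small, the exponent is at most $-\frac{3\pi}2\ln\frac1s+\pi t+t^2/4$, while $\chi(x)\le e^{-t^2/2}$. This range contributes $O(s^{-4+3\pi/2})$ as well, which proves (19).

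Hence $\int|r(x\pm2i)|\,dx=O(s)$. In the inversion formula for $w/s-S^3$, move the contour to $\mathrm{Im}\,\xi=-2$ if $\theta\ge0$, and to $\mathrm{Im}\,\xi=2$ otherwise. The residue and the shifted integral give
$$|w(\theta)/s-S(\theta)^3|\le Ks\,\big(e^{-3|\theta|/2}+e^{-2|\theta|}\big)\le Ks\,S(\theta)^3.\qquad\square$$
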